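\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\spanR}{\operatorname{span}}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\[0.5mm]#2\end{smallmatrix}\right]}
\def\gB{{\cal B}}
\def\gH{{\cal H}}
\def\gI{{\cal I}}
\def\gK{{\cal K}}
\def\gL{{\cal L}}
\def\gR{{\cal R}}
\def\gV{{\cal V}}
\def\gW{{\cal W}}
\def\gX{{\cal X}}
\def\gZ{{\cal Z}}

\begin{document}
\title{\LARGE Bad choices of eigenvalues in the distribution of closed-loop modes among the outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernels of a Rosenbrock pencil at distinct points other than its invariant zeros generate a subspace whose dimension does not depend on the points. Tracking and decoupling designs join the kernels of several such pencils, one for each output. We determine when the independence from the eigenvalues survives. We consider right invertible systems in which the hidden modes span an output-nulling subspace that contains $\gR^\star$ and accounts for the uncontrollable modes. The feasible numbers of modes per output are then the integer points of a polytope. We show that bad choices of eigenvalues exist exactly at the points that are not vertices. For strictly proper systems we find the irreducible components of the set of bad choices and their degrees in each eigenvalue. When all of $\gV^\star$ is hidden, the bad choices can be taken real and arbitrarily negative, and the total degree of their equation is half the largest variance of a random vertex with the prescribed mean. Finally, when the kernels are too few to span the state space, deciding whether a bad choice exists is NP-hard, even for strictly proper systems without zeros.
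\end{abstract}

\section{Introduction}

State feedback can assign eigenvectors as well as eigenvalues \cite{Moore}, and the eigenvectors decide in which outputs each mode is seen. An eigenvector taken from the kernel of the Rosenbrock matrix hides its mode from all outputs \cite{ML}. If the row of the $j$-th output is deleted first, the mode can appear in that output only. This is the basis of methods for non-overshooting tracking \cite{SN}, monotonic tracking \cite{NTSF} and state-to-output decoupling \cite{GNP}. One decides how many modes each output will carry, chooses the eigenvalues, and computes the kernels. The design succeeds if the resulting vectors span the state space.

Motivated by these methods, Padula, Ferrante and Ntogramatzidis \cite{PFN} asked whether an unlucky choice of eigenvalues can make the span drop in dimension. They proved that for a single pencil it cannot: the dimension generated by $h$ kernels, at distinct points other than the invariant zeros, depends only on $h$.

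The designs above, however, join kernels of \emph{different} pencils, and then bad choices do occur. Consider
\begin{equation}\label{toy}
\dot x_1=u_1,\quad \dot x_2=x_3,\quad \dot x_3=x_4,\quad \dot x_4=u_2,\qquad y_1=x_1+x_2,\quad y_2=x_1-x_2,
\end{equation}
which is reachable and has no invariant zeros. A mode $\lambda$ confined to $y_1$ has eigenvector $(1,1,\lambda,\lambda^2)$, and a mode confined to $y_2$ has eigenvector $(1,-1,-\lambda,-\lambda^2)$. Three distinct modes on one output and one on the other always give a basis. Two distinct modes on each output fail to give a basis exactly when
\begin{equation}\label{toybad}
\lambda_{1,1}+\lambda_{1,2}=\lambda_{2,1}+\lambda_{2,2}.
\end{equation}
Thus no feedback puts the modes $-1,-4$ on $y_1$ alone and $-2,-3$ on $y_2$ alone.

The possibility of bad choices is raised in \cite{NTSF}. That paper and \cite{GNP} give tests for solvability with \emph{given} eigenvalues and with \emph{some} eigenvalues. We ask which numbers of modes per output work with \emph{all} eigenvalues, and what the exceptional set is otherwise.

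We answer these questions for right invertible systems. We assume that the hidden modes span an output-nulling subspace $\gV\supseteq\gR^\star$ that accounts for the uncontrollable modes, and that the visible eigenvalues avoid the invariant zeros and are distinct within each output. The answers depend only on a polytope $\Pi$ defined by dimensions of sums of reachability subspaces. Its integer points are the feasible numbers of modes per output. A Vandermonde argument shows that the vertices of $\Pi$ have no bad choices. We prove that every other integer point has self-conjugate bad choices (Theorem~\ref{thvertex}). If $\gV=\gV^\star$, as is natural for minimum-phase systems, they can be taken real and arbitrarily negative. For strictly proper systems, the inequalities of $\Pi$ that are active at the given point determine the irreducible components of the bad set (Theorem~\ref{thirr}). For $\gV=\gV^\star$, the degree of its equation is half a maximal variance, so it measures how far the point is from being a vertex (Theorem~\ref{thdeg}).

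The result of \cite{PFN} also holds before the sum of the kernels has become stationary. For several pencils this range behaves quite differently: we show that deciding the existence of a bad choice is then NP-hard (Theorem~\ref{thNP}).

We use theorems of Rado \cite{Rado} and Edmonds \cite{Edmonds}, a device of Hutchinson \cite{Hutch} for producing real roots, and the monodromy argument behind the uniform position principle \cite[Ch.~III]{ACGH}. Rank inequalities play a role similar to the one they have here in Murota's irreducibility theorem for layered mixed matrices \cite{Murota} and in the theory of multigraded Chow forms \cite{OT}. The shape of the degree formula was suggested by the convexity theorem for loop groups \cite{AP}, which the proof does not use.

{\bf Notation:} We write $[p]=\{1,\ldots,p\}$, and $e_1,\ldots,e_p$ is the canonical basis of $\real^p$. For $\nu\in\real^p$ and $S\subseteq[p]$, let $\nu(S)=\sum_{j\in S}\nu_j$. Inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $0\in\NN$. Real spaces and maps are identified with their complexifications. The adjugate of a square matrix is denoted by $\adj$. A property holds \emph{generically} if it holds outside a proper algebraic subset.

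\section{Geometric preliminaries}

Let $\Sigma=(A,B,C,D)$ be a real continuous or discrete-time system with state space $\gX=\real^n$, $m$ inputs and $p\ge1$ outputs. Its Rosenbrock matrix is
\[
P_\lambda=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix},
\]
and $\gZ$ is the set of its invariant zeros. A subspace $\gV$ is output-nulling if it has a \emph{friend}, that is, a matrix $F$ with $(A+BF)\gV\subseteq\gV\subseteq\ker(C+DF)$. As usual, $\gR$ is the reachable subspace, $\gV^\star$ is the largest output-nulling subspace, and $\gR^\star$ is the largest output-nulling reachability subspace.

We use the following standard facts \cite{ML,PFN,TSH}. The first $n$ coordinates of the vectors of $\ker P_\lambda$, for $\lambda$ in any infinite subset of $\complex\setminus\gZ$, span $\gR^\star$. When $C$ and $D$ are empty, this subspace is $\gR$. If $\gV\supseteq\gR^\star$ is output-nulling, its friends assign the spectrum on $\gR^\star$ freely, and the eigenvalues on $\gV/\gR^\star$ lie in $\gZ$.

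{\bf Standing assumptions.} The system is right invertible, so that $P_\lambda$ is surjective for $\lambda\notin\gZ$. A real output-nulling subspace $\gV$ is fixed, with
\[
\gR^\star\subseteq\gV,\qquad \gV+\gR=\gX .
\]
We set $N=n-\dim\gV$. For a reachable system one can take $\gV^\star$, or the largest stabilizability output-nulling subspace $\gV_g^\star$. The two coincide for minimum-phase systems.

Let $\Sigma_j$ be obtained by deleting the $j$-th output. Its invariant zeros lie in $\gZ$. For $\lambda\notin\gZ$, the kernel of its Rosenbrock matrix gives the subspace
\[
\gR_j(\lambda)=\big\{v\;|\;\exists\, w:\ (A-\lambda I)v+Bw=0,\ \ Cv+Dw\in\spanR\{e_j\}\big\}.
\]
As $\lambda$ varies, these subspaces span the largest output-nulling reachability subspace $\gR_j^\star$ of $\Sigma_j$. Define
\[
r(S)=\dim\Big(\gV+\sum_{j\in S}\gR_j^\star\Big)-\dim\gV,\qquad S\subseteq[p].
\]
Since $P_\lambda$ is surjective, $\sum_j\gR_j(\lambda)=\{v\,|\,(A-\lambda I)v\in\ima B\}$. Hence $\sum_j\gR_j^\star=\gR$ and $r([p])=N$. The function $r$ is non-decreasing and submodular. By \cite{Edmonds}, the vertices of
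\[
\Pi=\big\{\mu\in\real^p\;|\;\mu([p])=N,\ \ \mu(S)\le r(S)\ \text{ for all } S\subseteq[p]\big\}
\]
are exactly the vectors obtained from the orderings $j_1,\ldots,j_p$ of the outputs by
\begin{equation}\label{vertex}
\mu_{j_k}=r(\{j_1,\ldots,j_k\})-r(\{j_1,\ldots,j_{k-1}\}),\qquad k=1,\ldots,p.
\end{equation}

\section{Eigenstructure assignment preliminaries}

A \emph{distribution} is a vector $\nu\in\NN^p$, where $\nu_j$ is the number of modes given to output $j$. A \emph{choice} for $\nu$ is a family $\Lambda=(\lambda_{j,i})$ in $\complex\setminus\gZ$, with $j\in[p]$ and $1\le i\le\nu_j$, whose entries with the same $j$ are distinct. It is \emph{self-conjugate} if, for each $j$, these entries form a self-conjugate set. Let
\[
\gK(\Lambda)=\gV+\sum_{j=1}^p\sum_{i=1}^{\nu_j}\gR_j(\lambda_{j,i}).
\]
A choice is \emph{bad} if another choice for $\nu$ gives a subspace of larger dimension.

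Replacing $A$ with $A-\lambda_0I$, where $\lambda_0\in\real$, only translates the eigenvalues and the zeros. We therefore assume $0\notin\gZ$. The first lemma describes all the pencils by one linear map. We write $\hat x$ for the class of $x$ in $\gX/\gV$.

\begin{lemma}\label{lemJ}
There are a real linear map $J$ on $\gX/\gV$ and real vectors $g_1,\ldots,g_p\in\gX/\gV$ with the following properties.
\begin{enumerate}
\item For $\lambda\notin\gZ$, the map $I-\lambda J$ is invertible, and $(\gV+\gR_j(\lambda))/\gV$ is spanned by
\[
v_j(\lambda)=(I-\lambda J)^{-1}g_j .
\]
\item If $\gV=\gV^\star$, then $J$ is nilpotent.
\item If $D=0$, there are linear functionals $c_1,\ldots,c_p$ with $c_jv_j(\lambda)=1$ and $c_jv_i(\lambda)=0$ for all $i\ne j$ and $\lambda\notin\gZ$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The equation $P_0\col{v}{w}=\col{x}{y}$ is always solvable, and it determines $v$ modulo $\gR^\star\subseteq\gV$. Take a friend $F$ of $\gV$ such that $A+BF$ is invertible on $\gV$. If $x\in\gV$ and $y=0$, there is a solution with $v\in\gV$ and $w=Fv$. Hence $\hat v=J\hat x+Gy$ for real linear maps $J$ and $G$. Set $g_j=Ge_j$.

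The equation $P_\lambda\col{v}{w}=\col{x}{y}$ is the same as $P_0\col{v}{w}=\col{x+\lambda v}{y}$, and so it implies
\[
(I-\lambda J)\hat v=J\hat x+Gy .
\]
For $\lambda\notin\gZ$, both $x$ and $y$ are arbitrary. Thus $\ima(I-\lambda J)$ contains $\ima J$, and since $I=(I-\lambda J)+\lambda J$, it is the whole space. Taking $x=0$ and $y\in\spanR\{e_j\}$ proves 1).

Suppose $J\hat x=\theta\hat x$ with $\theta\ne0$ and $\hat x\neq0$, and solve $P_0\col{v}{w}=\col{x}{0}$. Then $\hat v=\theta\hat x\neq 0$, while $Av+Bw\in\gV+\spanR\{v\}$ and $Cv+Dw=0$. Adding the real and imaginary parts of $v$ to $\gV$ gives a larger output-nulling subspace. This proves 2).

If $D=0$, the rows of $C$ vanish on $\gV$ and induce the functionals in 3).
\end{IEEEproof}

\begin{remark}\label{remF}
Let $\nu([p])=N$ and let $\Lambda$ be self-conjugate. If $\gK(\Lambda)=\gX$, the construction of \cite{Moore} gives a real friend $F$ of $\gV$ such that, on $\gX/\gV$,
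\begin{equation}\label{feedback}
(A+BF)\,v_j(\lambda_{j,i})=\lambda_{j,i}\,v_j(\lambda_{j,i}),\qquad (C+DF)\,v_j(\lambda_{j,i})=e_j .
\end{equation}
Output $j$ then contains exactly the modes $\lambda_{j,i}$. Conversely, (\ref{feedback}) forces the $N$ eigenvectors to be independent, because those sharing an eigenvalue have independent outputs. Since (\ref{feedback}) passes to the limit, $\|F\|$ must tend to infinity when $\Lambda$ approaches a choice for which $\gK(\Lambda)\ne\gX$.
\end{remark}

The vectors $v_j(\lambda)$ span the cyclic subspace $\gL_j=\spanR\{g_j,Jg_j,\ldots\}$. Thus $\gL_S=\sum_{j\in S}\gL_j$ is $J$-invariant and has dimension $r(S)$. Given $S\subseteq S'$, we call $\gL_{S'}/\gL_S$ a \emph{section}, and the elements of $S'\setminus S$ its outputs. When working in a section, we use $J$, $g_j$, $v_j$, $\gL_j$ and $c_j$ for the induced objects. These inherit the invertibility of $I-\lambda J$ and properties 2) and 3) of Lemma~\ref{lemJ}. In a section we set
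\[
b_j=\dim\gL_j=r(S\cup\{j\})-r(S),\qquad \chi_j(\lambda)=\det\big((I-\lambda J)|\gL_j\big),
\]
and
\[
\gamma_j(\lambda)=\chi_j(\lambda)\,v_j(\lambda)=\adj\big((I-\lambda J)|\gL_j\big)\,g_j .
\]
For a linear functional $\phi$ on the section, we write $f_j(\lambda)=\phi\,\gamma_j(\lambda)$.

\begin{lemma}\label{lemcurve}
In any section, $\gamma_j$ is a polynomial whose coefficients of degrees $0,\ldots,b_j-1$ form a basis of $\gL_j$, and whose other coefficients vanish. Consequently, its values at any $b_j$ distinct points form a basis of $\gL_j$, and $\phi\mapsto f_j$ maps onto the polynomials of degree less than $b_j$.
\end{lemma}

\begin{IEEEproof}
The adjugate has degree less than $b_j$. Since $\chi_j(0)=1$ and $v_j(\lambda)=\sum_k\lambda^kJ^kg_j$ near $0$, the coefficient of $\lambda^k$ in $\gamma_j$ is $J^kg_j$ plus a combination of $g_j,\ldots,J^{k-1}g_j$. These coefficients form a basis, in which $\gamma_j(\lambda)=(1,\lambda,\ldots,\lambda^{b_j-1})$.
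\end{IEEEproof}

Rado's theorem \cite{Rado} states that a finite family of subspaces has linearly independent representatives if and only if, for every $k$, any $k$ of its members span a space of dimension at least $k$. By multilinearity, a determinant whose columns range independently over spanning subsets of these subspaces is not identically zero under the same condition. Hence a distribution with $\nu([p])=N$ has a choice with $\gK(\Lambda)=\gX$ if and only if $\nu\in\Pi$. This is the kind of criterion obtained in \cite{NTSF,GNP}. We call the integer points of $\Pi$ \emph{feasible}. For a feasible distribution, $\Lambda$ is bad exactly when $\gK(\Lambda)\ne\gX$.

\section{Main results}

Rado's criterion leaves three questions open:
\begin{itemize}
\item which feasible distributions have bad choices, and can these be real and stable?
\item what are the components of the set of bad choices?
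\item what is the degree of the equation that describes them?
\end{itemize}

The answers to the first two come from fixing a hyperplane $\ker\phi$ and looking for the eigenvalues whose vectors lie in it. These are the roots of the polynomials $f_j$. In a section with all $b_j\ge1$, call $\phi$ \emph{regular} if each $f_j$ has degree $b_j-1$ and simple roots, none of which lies in $\gZ$. When $D=0$ we also require that no two of the $f_j$ share a root.

\begin{lemma}\label{lemroots}
Consider a section with at least one output and with all $b_j\ge1$.
\begin{enumerate}
\item A generic functional is regular.
\item There is a real regular $\phi$ such that every $f_j$ with $b_j\ge2$ has a real root.
\item If $J$ is nilpotent and $\beta\in\real$, there is a non-empty open set of real $\phi$ for which every $f_j$ has $b_j-1$ simple roots in $(-\infty,\beta)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
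1) The conditions on each single $f_j$ are generic by Lemma~\ref{lemcurve}. If $D=0$, $i\neq j$ and $\lambda\notin\gZ$, the functionals $c_i,c_j$ show that $\gamma_i(\lambda)$ and $\gamma_j(\lambda)$ are independent. The functionals that annihilate both for some such $\lambda$ form a one-parameter algebraic family of subspaces of codimension two. They therefore lie in a proper algebraic subset.

2) Only the outputs with $b_j\ge2$ matter. Let
\[
\tilde\gamma_j(z)=z^{b_j-1}\gamma_j(1/z)=\adj\big((zI-J)|\gL_j\big)\,g_j .
\]
The property that $\phi\tilde\gamma_j$ has a simple real root is preserved by small real perturbations of $\phi$. Start from any real $\phi$, and process the real eigenvalues $z$ of $J$ one at a time, as follows.

Modify $\phi$ on the generalized eigenspace of $z$ so that it vanishes on $\ker(zI-J)$, leaving it unchanged on the other generalized eigenspaces. If $z$ is not an eigenvalue of $J|\gL_j$, this does not change $\phi\tilde\gamma_j$. If it is, then $\ker(zI-J)\cap\gL_j$ is a line, because $\gL_j$ is cyclic, and this line contains $\tilde\gamma_j(z)$. By Lemma~\ref{lemcurve}, $\tilde\gamma_j(z)$ and $\tilde\gamma_j'(z)$ are independent, so $\tilde\gamma_j'(z)\notin\ker(zI-J)$. A small perturbation among the functionals vanishing on $\ker(zI-J)$ therefore makes $z$ a simple root of $\phi\tilde\gamma_j$ for all these $j$. The other outputs keep any simple real root they had.

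At the end, perturb $\phi$ to a real regular functional. Then $\phi\tilde\gamma_j(0)\ne0$, so the real roots just constructed are non-zero, and their reciprocals are roots of $f_j$. If $J|\gL_j$ has no real eigenvalue, then $b_j$ is even, and $f_j$ has a real root because its degree is odd.

3) Now $\gamma_j(\lambda)=\sum_{k<b_j}\lambda^kJ^kg_j$. Take a real functional $\psi$ with $\psi J^{b_j-1}g_j\ne0$ for all $j$, and let
\[
\phi=\sum_{l\ge0}3^{-l^2}\,t^l\,\psi J^l .
\]
As $t\to+\infty$, we have coefficientwise
\begin{equation}\label{limit}
t^{1-b_j}f_j(t\xi)\;\longrightarrow\;\big(\psi J^{b_j-1}g_j\big)\sum_{l=0}^{b_j-1}3^{-l^2}\xi^{\,b_j-1-l}.
\end{equation}
We locate the roots of the last sum as in \cite{Hutch}. At $\xi=-3^{-2h}$, where $0\le h<b_j$, the modulus of its $l$-th term is proportional to $3^{-(l-h)^2}$. Since $2\sum_{k\ge1}3^{-k^2}<1$, the term $l=h$ determines the sign. The signs alternate with $h$, so the sum has $b_j-1$ simple negative roots. For large $t$, every $f_j$ therefore has $b_j-1$ simple real roots less than $\beta$. This persists under small perturbations of $\phi$.
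\end{IEEEproof}

We can now answer the first question. The theorem also covers distributions with more than $N$ modes, from which a basis is to be extracted. Its first assertion is elementary: it repeats the single-input case of \cite{PFN} one output at a time. The substance is the converse.

\begin{theorem}\label{thvertex}
Under the standing assumptions, let $\nu\in\NN^p$. If $\nu\ge\mu$ for some vertex $\mu$ of $\Pi$, then $\gK(\Lambda)=\gX$ for every choice $\Lambda$. Otherwise, there is a self-conjugate choice with $\gK(\Lambda)\ne\gX$, which can be selected so that:
\begin{itemize}
\item if $D=0$, all its entries are distinct;
\item if $\gV=\gV^\star$, all its entries are real and less than any prescribed $\beta\in\real$.
\end{itemize}
In particular, a feasible distribution has bad choices if and only if it is not a vertex of $\Pi$.
\end{theorem}

\begin{IEEEproof}
Let $\nu\ge\mu$, with $\mu$ as in (\ref{vertex}). By Lemma~\ref{lemcurve}, the vectors of output $j_k$ span the section $\gL_{\{j_1,\ldots,j_k\}}/\gL_{\{j_1,\ldots,j_{k-1}\}}$, whose dimension is $\mu_{j_k}$. Induction on $k$ gives $\gK(\Lambda)=\gX$.

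Suppose now that $\nu$ dominates no vertex. Starting from $S=\varnothing$, add to $S$ any $j\notin S$ with $\nu_j\ge r(S\cup\{j\})-r(S)$, for as long as this is possible. By (\ref{vertex}), the process stops at some $S\ne[p]$. In the section $\gL_{[p]}/\gL_S$ we then have $\nu_j\le b_j-1$ for all $j\notin S$.

Take $\phi$ as in part 2) of Lemma~\ref{lemroots} or, if $\gV=\gV^\star$, a regular $\phi$ in the open set of part 3). A finite self-conjugate set with a real element has self-conjugate subsets of every smaller size. For $j\notin S$, we may therefore take as $\lambda_{j,i}$ a self-conjugate set of $\nu_j$ roots of $f_j$. For $j\in S$, take real numbers outside $\gZ$, less than $\beta$, and distinct from all other entries. The lift of $\phi$ to $\gX$ is non-zero and annihilates $\gK(\Lambda)$.
\end{IEEEproof}

The proof gives a test that needs at most $p^2$ evaluations of $r$: every choice spans $\gX$ if and only if the process reaches $S=[p]$.

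\begin{remark}\label{remNMP}
Consider $\dot y=u$, $\dot\eta=Z\eta+Hy$, where $Z\in\real^{q\times q}$ has all its eigenvalues in the open right half-plane and each pair $(Z,He_j)$ is reachable. With $\gV=\gV^\star_g=\{0\}$, we have $r(S)=|S|+q$ for $S\ne\varnothing$. The only feasible distributions without bad choices give $q+1$ modes to one output and a single mode to each of the others.

When $\gV\neq\gV^\star$, the bad choices need not be stable. Take $Z=\left[\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right]$, $H=\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ and $\nu=(2,2)$, and let $\pi_j(s)=(s-\lambda_{j,1})(s-\lambda_{j,2})$. A choice is bad exactly when $\pi_1(1)\pi_2(2)+\pi_1(2)\pi_2(1)=0$, which is impossible for real Hurwitz polynomials $\pi_1,\pi_2$.
\end{remark}

We turn to the second question. Fix a feasible $\nu$, and call $S$ \emph{tight} if $\nu(S)=r(S)$. Choose a maximal chain of tight sets
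\[
\varnothing=S_0\subset S_1\subset\cdots\subset S_\ell=[p],
\]
and call $T_k=S_k\setminus S_{k-1}$ its \emph{blocks}. The section $\gL_{S_k}/\gL_{S_{k-1}}$ has dimension $\nu(T_k)$. In a real basis of this section, let $\Delta_k$ be the determinant of the vectors $\gamma_j(\lambda_{j,i})$ with $j\in T_k$. It is alternating in the variables of each output, so
\[
\tau_k=\Delta_k\Big/\prod_{j\in T_k}\prod_{i<i'}(\lambda_{j,i'}-\lambda_{j,i})
\]
is a real polynomial. We set $\tau=\tau_1\cdots\tau_\ell$ and
\[
d_j=r(S_{k-1}\cup\{j\})-r(S_{k-1})-\nu_j,\qquad j\in T_k .
\]

\begin{theorem}\label{thirr}
Under the standing assumptions, let $\nu$ be feasible. A choice $\Lambda$ is bad if and only if $\tau(\Lambda)=0$. If $|T_k|=1$, then $\tau_k$ is a non-zero constant. If $|T_k|\ge2$, the following hold.
\begin{enumerate}
\item For $j\in T_k$, the degree of $\tau_k$ in each $\lambda_{j,i}$ is exactly $d_j$, and $d_j\ge1$.
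\item If $D=0$, then $\tau_k$ is irreducible over $\complex$. For $j\in T_k$ and generic values of the other entries, exactly $d_j$ values of $\lambda_{j,i}$ give a bad choice.
\item If $D=0$ and $\gV=\gV^\star$, then $\tau_k$ takes both signs on $(-\infty,\beta)^{\nu(T_k)}$ for every $\beta\in\real$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In a basis adapted to the subspaces $\gL_{S_k}$, the matrix with columns $v_j(\lambda_{j,i})$ is block triangular with square diagonal blocks. Since the $\chi_j$ do not vanish outside $\gZ$, a choice is bad exactly when some $\tau_k$ vanishes. If $|T_k|=1$, then $\Delta_k$ is a non-zero multiple of a Vandermonde determinant, by Lemma~\ref{lemcurve}.

From now on $|T_k|\ge2$, and we work in the $k$-th section, of dimension $M=\nu(T_k)$. Maximality of the chain gives
\begin{equation}\label{strict}
\dim\gL_T\ge\nu(T)+1\qquad\text{for }\ \varnothing\ne T\subsetneq T_k .
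\end{equation}
Taking $T=\{j\}$ gives $d_j=b_j-\nu_j\ge1$. Taking $T=T_k\setminus\{j\}$ gives $\nu_j\ge1$.

\emph{Step 1: the degrees.} Replace one column of $\Delta_k$ by a fixed non-zero vector, and call the other columns free. A subfamily whose free columns belong to exactly the outputs in $T\neq\varnothing$ has at most $\min\{\nu(T)+1,M\}$ members. By (\ref{strict}), Rado's condition holds, so the new determinant is not identically zero. Apply this with the leading coefficient of $\gamma_j$ in place of $\gamma_j(\lambda_{j,i})$. We find that $\Delta_k$ has degree $b_j-1$ in $\lambda_{j,i}$, so $\tau_k$ has degree $b_j-1-(\nu_j-1)=d_j$. This proves 1).

\emph{Step 2: no difference $\lambda_{j,i'}-\lambda_{j,i}$ divides $\tau_k$.} Here $\nu_j\ge2$. If the difference divided $\tau_k$, its square would divide $\Delta_k$. The determinant would then vanish identically when the two columns are replaced by the independent vectors $\gamma_j(0)=g_j$ and $\gamma_j'(0)$.

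We check Rado's condition for this family. The only new case is a subfamily containing both fixed vectors, with free columns from the outputs in $T\ne\varnothing$. If $j\in T$, it has at most $\nu(T)$ members. If $j\notin T$, it has at most $\nu(T)+2$ members, and there are two possibilities. If $g_j\notin\gL_T$, its span has dimension at least $\nu(T)+2$, by (\ref{strict}). If $g_j\in\gL_T$, then $\gL_j\subseteq\gL_T$, and $\dim\gL_T\ge\nu(T)+\nu_j\ge\nu(T)+2$. The condition holds in every case, which proves the claim.

\emph{Step 3: reduction to a covering.} Let $D=0$. The hypersurface $\gH=\{\tau_k=0\}\subset\complex^M$ has pure dimension $M-1$. Let $\gI$ be the variety of pairs $([\phi],\Lambda)\in\mathbb P^{M-1}\times\complex^M$ such that the entries of $\Lambda$ within each output are distinct and $f_j(\lambda_{j,i})=0$ for all $j,i$. By Step 2, $\gI$ projects onto a dense subset of $\gH$.

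Let $U\subset\mathbb P^{M-1}$ be the connected open set on which every $f_j$ has degree $b_j-1$ and simple roots. The part $\gI_U$ of $\gI$ over $U$ is a finite covering of $U$. It is non-empty because $\nu_j\le b_j-1$. We split the rest of $\gI$ according to the set $T=\{j\,|\,f_j\equiv0\}$, which is a proper subset of $T_k$ because $\phi\neq0$. The piece with $T=\varnothing$ has finite fibres over the complement of $U$, so its dimension is at most $M-2$. On a piece with $T\ne\varnothing$, the functional $\phi$ annihilates $\gL_T$, and it determines all but $\nu(T)$ entries of $\Lambda$ up to finitely many possibilities. By (\ref{strict}), the dimension of this piece is at most
\[
M-1-\dim\gL_T+\nu(T)\le M-2 .
\]
Therefore $\gH$ is the closure of the image of $\gI_U$.

\emph{Step 4: the covering is connected.} Loops in $U$ permute the roots of the $f_j$. They define a subgroup $\Gamma$ of the product of the symmetric groups on these sets of roots. The group $\Gamma$ projects onto each factor. Indeed, every permutation of the roots is produced by a loop of polynomials with simple roots. By Lemma~\ref{lemcurve}, this loop lifts to a loop of functionals, which can be moved off the complement of $U$.

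For $b_j\ge3$, let $\Theta_j$ be the set of functionals for which the discriminant of $f_j$, as a polynomial of formal degree $b_j-1$, vanishes. By Lemma~\ref{lemcurve} and the irreducibility of the discriminant, $\Theta_j$ is an irreducible hypersurface of degree at least two. These hypersurfaces are distinct. To see this, note that for $i\ne j$ the translations $\phi\mapsto\phi+tc_j$ preserve $\Theta_i$, since $c_j\gamma_i=0$. They do not preserve $\Theta_j$. Indeed, $c_j\gamma_j(0)=1$, so if $f_j$ has full degree, a double root at $0$ and otherwise simple roots, then a small $t\neq0$ makes all the roots simple.

At a generic point of $\Theta_j$, then, all the polynomials have full degree, $f_j$ has one double root, and all other roots of all the polynomials are simple. A small loop around $\Theta_j$ at this point exchanges two roots of $f_j$ and fixes everything else. Its conjugates in $\Gamma$ generate the whole $j$-th factor. The factors with $b_j=2$ are trivial. Hence $\Gamma$ is the full product, and it acts transitively on the fibres of $\gI_U$. Being smooth and connected, $\gI_U$ is irreducible, and so is $\gH$.

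\emph{Step 5: the multiplicity is one.} Since $\dim\gI=\dim\gH$, the fibre of $\gI$ over a generic $\Lambda\in\gH$ is finite. This fibre is a projective space, so it is a single point $[\phi]$, and $[\phi]\in U$. The matrix defining $\Delta_k$ thus has rank $M-1$. Its adjugate is $a\,\phi$ for a non-zero column vector $a=(a_{j,i})$, and
\[
\frac{\partial\Delta_k}{\partial\lambda_{j,i}}=a_{j,i}\,f_j'(\lambda_{j,i}).
\]
The roots are simple, so one of these derivatives is non-zero. Hence the gradient of $\tau_k$ does not vanish identically on $\gH$, and $\tau_k$ is irreducible.

The variety $\gI_U$ is irreducible and finite over $U$. Together with part 1) of Lemma~\ref{lemroots}, this has two consequences. First, outside a subset of dimension at most $M-2$, the points of $\gH$ have distinct entries, none of them in $\gZ$. For generic values of the other entries, the irreducible polynomial $\tau_k$ has $d_j$ distinct roots in $\lambda_{j,i}$, and these avoid that subset. This completes 2). Second, for generic $\phi$, the gradient of $\tau_k$ is non-zero at every $\Lambda$ lying over $[\phi]$. If $\gV=\gV^\star$, we can take such a $\phi$ in the open set of part 3) of Lemma~\ref{lemroots}. We obtain a zero of $\tau_k$ in $(-\infty,\beta)^M$ with non-zero gradient, which proves 3).
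\end{IEEEproof}

For a strictly proper system, the bad set therefore has one irreducible component for each block with at least two outputs. In the continuous-time minimum-phase case with $\gV=\gV^\star$, each component separates the real stable choices. By Remark~\ref{remF}, two designs of the form (\ref{feedback}) that lie on opposite sides cannot be joined through real choices with bounded gain.

\begin{remark}
Let $(A,B)$ be reachable, $C=0$, $D=I$ and $\gV=\{0\}$. Then $v_j(\lambda)=(\lambda I-A)^{-1}Be_j$, and $\gK(\Lambda)$ is a tangential rational Krylov space \cite{DSZ} with coordinate directions. The vertices of $\Pi$ are the Hermite indices of $(A,B)$ for the various orderings of the inputs. If $B$ consists of two equal columns, $\tau$ is a constant multiple of $\prod_{i,i'}(\lambda_{1,i}-\lambda_{2,i'})$. Thus the hypothesis $D=0$ cannot be dropped from the irreducibility in Theorem~\ref{thirr}, or from the distinctness in Theorem~\ref{thvertex}.
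\end{remark}

The total degree of $\tau$ can be much smaller than the sum of its partial degrees, as (\ref{toybad}) shows. When $\gV=\gV^\star$, it too is determined by $\Pi$.

\begin{theorem}\label{thdeg}
Under the standing assumptions, let $\gV=\gV^\star$ and let $\nu$ be feasible. Then
\begin{equation}\label{variance}
\deg\tau=\frac12\,\max_\theta\ \sum_\mu\theta_\mu\,\|\mu-\nu\|^2 ,
\end{equation}
where $\theta$ ranges over the probability distributions on the vertices $\mu$ of $\Pi$ with $\sum_\mu\theta_\mu\,\mu=\nu$.
\end{theorem}

\begin{IEEEproof}
Since $J$ is nilpotent, $\chi_j=1$ in every section. Up to a non-zero constant, $\Delta_1\cdots\Delta_\ell$ is therefore the determinant $\Delta$ of the vectors
\[
v_j(\lambda_{j,i})=\sum_{k<b_j}\lambda_{j,i}^k\,J^kg_j
\]
in $\gX/\gV$, where now $b_j=r(\{j\})$.

Let $E=\{(j,k)\,|\,0\le k<b_j\}$. Call $\gB\subseteq E$ a \emph{basis} if the corresponding vectors $J^kg_j$ form a basis of $\gX/\gV$. Its \emph{type} $t(\gB)\in\NN^p$ counts its elements with each first index, and its \emph{height} is $h(\gB)=\sum_{(j,k)\in\gB}k$. Expand $\Delta$ multilinearly. The coefficient of $\prod\lambda_{j,i}^{k_{j,i}}$ is the determinant of the vectors $J^{k_{j,i}}g_j$. Hence
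\begin{equation}\label{height}
\deg\tau=\omega-\sum_j\binom{\nu_j}{2},\qquad\text{where}\quad \omega=\max\{h(\gB)\,|\,\gB\text{ is a basis of type }\nu\}.
\end{equation}

The subsets of $E$ of type $\nu$ are the bases of a partition matroid, with base polytope $\{x\in[0,1]^E\,|\,\sum_kx_{j,k}=\nu_j \text{ for all } j\}$. Edmonds' theorem \cite{Edmonds} states that the intersection of the base polytopes of two matroids is the convex hull of the indicator vectors of their common bases. Since the height is linear in the indicator vector, $\omega$ is also the largest mean height of a random basis with \emph{mean} type $\nu$. Linear programming duality gives
\begin{equation}\label{dual}
\omega=\min_{\alpha\in\real^p}\ \max_{\gB}\ \Big(h(\gB)+\alpha^\top\big(t(\gB)-\nu\big)\Big),
\end{equation}
where $\gB$ ranges over all bases.

By (\ref{vertex}), each vertex $\mu$ gives a basis $\gB_\mu=\{(j,k)\,|\,k<\mu_j\}$. We claim that, for every $\alpha$, the inner maximum in (\ref{dual}) is attained at some $\gB_\mu$.

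Give $(j,k)$ the weight $k+\alpha_j$, so that we seek a basis of maximum weight. We use induction on $N$, the case $N=0$ being trivial. Let $(j,b_j-1)$ be a heaviest element of $E$. The greedy algorithm finds a basis of maximum weight by scanning $E$ in order of decreasing weight and keeping each vector that is independent of those before it. Break ties in favour of output $j$. If $(j,k)$ were rejected, $J^kg_j$ would be a combination of vectors $J^lg_i$ with $l+\alpha_i>k+\alpha_j$. Apply $J^{b_j-1-k}$ to this relation. Each resulting pair $(i,\,l+b_j-1-k)$ would be heavier than every element of $E$, so it lies outside $E$ and its vector is zero. We would obtain $J^{b_j-1}g_j=0$, which is false.

Thus some basis of maximum weight contains the whole chain of output $j$. The ways of completing this chain are exactly the bases of the section $\gL_{[p]}/\gL_j$. The induction hypothesis for that section proves the claim, with an ordering that begins with $j$.

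We may now restrict (\ref{dual}) to the bases $\gB_\mu$. Applying duality again yields
\[
\omega=\max_\theta\ \sum_\mu\theta_\mu\sum_j\binom{\mu_j}{2},
\]
with $\theta$ as in the statement. Since $\mu([p])=\nu([p])$ and $\theta$ has mean $\nu$,
\[
\sum_\mu\theta_\mu\sum_j\left(\binom{\mu_j}{2}-\binom{\nu_j}{2}\right)=\frac12\sum_\mu\theta_\mu\big(\|\mu\|^2-\|\nu\|^2\big)=\frac12\sum_\mu\theta_\mu\|\mu-\nu\|^2 .
\]
Substituting in (\ref{height}) proves (\ref{variance}).
\end{IEEEproof}

For two outputs, $\Pi$ is a segment and (\ref{variance}) becomes
\[
\deg\tau=\big(r(\{1\})-\nu_1\big)\big(r(\{2\})-\nu_2\big).
\]
For the system (\ref{toy}), the vertices are $(3,1)$ and $(1,3)$. The midpoint $(2,2)$ has degree one, in agreement with (\ref{toybad}).

\section{Before stationarity}

We finally consider distributions with $\nu([p])<N$. For one pencil, \cite{PFN} shows that this range has no bad choices either. For several pencils, no efficient test like that of Theorem~\ref{thvertex} exists, unless $\mathrm{P}=\mathrm{NP}$. We first show how to build a system from its map $J$.

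\begin{lemma}\label{lemreal}
Let $J\in\mathbb Q^{n\times n}$ be nilpotent, and let the columns $g_j$ of $G\in\mathbb Q^{n\times p}$ be a basis of a complement of $\ima J$. One can construct in polynomial time a rational, square, strictly proper and reachable system with $\gZ=\varnothing$ and $\gV^\star=\{0\}$, such that $\gR_j(\lambda)$ is spanned by $(I-\lambda J)^{-1}g_j$.
\end{lemma}

\begin{IEEEproof}
Define $C$ by $CJ=0$ and $CG=I$. Then $\ima(I-GC)\subseteq\ker C=\ima J$, so there is $A$ with $JA=I-GC$. Let $B$ be a basis matrix of $\ker J$, which has dimension $p$. There is $w$ with $P_\lambda\col{v}{w}=\col{0}{y}$ if and only if $J(A-\lambda I)v=0$ and $Cv=y$. These two equations are equivalent to $(I-\lambda J)v=Gy$. This gives the stated $\gR_j(\lambda)$. It also shows that the square matrix $P_\lambda$ is injective for every $\lambda$, so $\gZ=\varnothing$, $\gV^\star=\{0\}$, and $(A,B)$ is reachable.
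\end{IEEEproof}

\begin{theorem}\label{thNP}
The following problem is NP-hard: given a rational, square, strictly proper, invertible and reachable system with no invariant zeros and with $n>2p$, decide whether $\nu=(2,\ldots,2)$ has a bad choice, where $\gV=\{0\}$. It remains NP-hard if only choices with distinct negative real entries are allowed.
\end{theorem}

\begin{IEEEproof}
We reduce from the NP-complete problem {\sc Partition} \cite{Karp}: given positive integers $a_1,\ldots,a_s$, decide whether $\sum_l\varepsilon_la_l=0$ for some signs $\varepsilon_l=\pm1$.

Take $p=2s+2$ outputs, labelled $(l,\pm)$ for $0\le l\le s$. Define the pairwise coprime polynomials
\[
Q_l^+=\big(1+(4l+1)z\big)\big(1+(4l+2)z\big),\qquad Q_l^-=\big(1+(4l+3)z\big)\big(1+(4l+4)z\big).
\]
Let $\gW$ be the submodule of $(\mathbb Q[z]/z^7)^p$ formed by the vectors $(w_l^\pm)$ that satisfy
\begin{align}
Q_0^+w_0^+&\equiv Q_0^-w_0^- &&\bmod z^7,\label{ca}\\
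w_l^+&\equiv w_l^- &&\bmod z\qquad (1\le l\le s),\label{cb}\\
Q_l^+Q_l^-(w_l^++w_l^-)&\equiv(Q_l^++Q_l^-)\,Q_0^+w_0^+ &&\bmod z^7\quad\ \, (1\le l\le s),\label{cc}\\
\textstyle\sum_{l=1}^sa_l(w_l^+-w_l^-)&\equiv0 &&\bmod z^2.\label{cd}
\end{align}
On the quotient $(\mathbb Q[z]/z^8)^p/z\gW$, let $J$ be multiplication by $z$, and let $g_j$ be the class of $e_j$. Lemma~\ref{lemreal} applies and gives a system of order $n=8p-\dim\gW$. By (\ref{ca}) and (\ref{cc}), the $w_l^+$ determine the $w_l^-$. Hence $\dim\gW\le7p/2$ and $n>2p$.

Given a choice, let $\pi_j=(1-\lambda_{j,1}z)(1-\lambda_{j,2}z)$. The combinations of $v_j(\lambda_{j,1})$ and $v_j(\lambda_{j,2})$ are the classes of $(q_j/\pi_j)e_j$ with $\deg q_j\le1$, and $q_j=0$ only for the trivial combination. Every element of $z\gW$ vanishes at $z=0$. So the $2p$ vectors are dependent if and only if
\[
(\kappa_j/\pi_j)_{j}\in\gW\otimes\complex
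\]
for some constants $\kappa_j$, not all zero.

Suppose this holds. After denominators are cleared, (\ref{ca}) is a congruence between polynomials of degree at most four, and hence an equality. It gives $\kappa_0^+=\kappa_0^-=:\kappa$. Evaluating (\ref{cb}) and (\ref{cc}) at $z=0$ shows that every $\kappa_j$ equals $\kappa$, so $\kappa\ne0$. Coprimality in (\ref{ca}) now gives $\pi_0^\pm=Q_0^\pm$. Then (\ref{cc}) becomes
\[
Q_l^+Q_l^-(\pi_l^++\pi_l^-)=(Q_l^++Q_l^-)\,\pi_l^+\pi_l^- ,
\]
which is an equality because both sides have degree at most six. The quartic $Q_l^+Q_l^-$ is coprime to $Q_l^++Q_l^-$. It therefore divides $\pi_l^+\pi_l^-$, and comparison of degrees and constant terms shows that the two are equal. The two pairs thus have the same product and the same sum, so
\[
\{\pi_l^+,\pi_l^-\}=\{Q_l^+,Q_l^-\}.
\]
Put $\varepsilon_l=1$ if $\pi_l^+=Q_l^+$, and $\varepsilon_l=-1$ otherwise. Since $1/Q_l^+-1/Q_l^-\equiv4z \bmod z^2$, condition (\ref{cd}) reads $\sum_l\varepsilon_la_l=0$.

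Conversely, signs with $\sum_l\varepsilon_la_l=0$ define polynomials $\pi_j$ such that $(1/\pi_j)_j$ satisfies (\ref{ca})--(\ref{cd}). Only finitely many choices give dependent vectors, so these are exactly the bad choices. They exist if and only if the instance of {\sc Partition} is solvable, and their entries are the distinct numbers $-1,\ldots,-2p$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A.~Griffiths and J.~Harris, \emph{Geometry of Algebraic Curves}, vol.~I. Springer, 1985.

\bibitem{AP} M.~F.~Atiyah and A.~N.~Pressley, ``Convexity and loop groups,'' in \emph{Arithmetic and Geometry}, vol.~II. Birkh\"auser, 1983, pp.~33--63.

\bibitem{DSZ} V.~Druskin, V.~Simoncini and M.~Zaslavsky, ``Adaptive tangential interpolation in rational Krylov subspaces for MIMO dynamical systems,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~35, pp.~476--498, 2014.

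\bibitem{Edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~69--87.

\bibitem{GNP} E.~Garone, L.~Ntogramatzidis and F.~Padula, ``A structural approach to state-to-output decoupling,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018; arXiv:1611.10026.

\bibitem{Hutch} J.~I.~Hutchinson, ``On a remarkable class of entire functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~25, pp.~325--332, 1923.

\bibitem{Karp} R.~M.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.

\bibitem{Moore} B.~C.~Moore, ``On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment,'' \emph{IEEE Trans. Automat. Control}, vol.~21, pp.~689--692, 1976.

\bibitem{ML} B.~C.~Moore and A.~J.~Laub, ``Computation of supremal $(A,B)$-invariant and controllability subspaces,'' \emph{IEEE Trans. Automat. Control}, vol.~23, pp.~783--792, 1978.

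\bibitem{Murota} K.~Murota, ``On the irreducibility of layered mixed matrices,'' \emph{Linear and Multilinear Algebra}, vol.~24, pp.~273--288, 1989.

\bibitem{NTSF} L.~Ntogramatzidis, J.-F.~Tr\'egou\"et, R.~Schmid and A.~Ferrante, ``A structural solution to the monotonic tracking control problem,'' arXiv:1412.1868, 2014.

\bibitem{OT} B.~Osserman and M.~Trager, ``Multigraded Cayley--Chow forms,'' \emph{Adv. Math.}, vol.~348, pp.~583--606, 2019.

\bibitem{PFN} F.~Padula, A.~Ferrante and L.~Ntogramatzidis, ``New geometric results in eigenstructure assignment,'' arXiv:1910.10867, 2019.

\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol.~13, pp.~83--89, 1942.

\bibitem{SN} R.~Schmid and L.~Ntogramatzidis, ``A unified method for the design of nonovershooting linear multivariable state-feedback tracking controllers,'' \emph{Automatica}, vol.~46, pp.~312--321, 2010.

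\bibitem{TSH} H.~L.~Trentelman, A.~A.~Stoorvogel and M.~Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.

\end{thebibliography}

\end{document}
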